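# The Time–Volume Tradeoff for Learning Confidence Sets in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from an arbitrary distribution on $\mathbb R^d$, we seek a set of probability $\delta$ whose volume competes with that of the smallest Euclidean ball of probability $\delta+\gamma$. Gao, Shan, Srinivas and Vijayaraghavan achieved volume ratio $\exp(d^{1/2+o(1)}/(\gamma\delta))$ in polynomial time. Their work leaves open how well an efficient learner can do when it may output any set. We give an algorithm with the dimension-free ratio $\exp(O(m\gamma^{-1/m}))$ that runs in time $d^{O(m)}\mathrm{poly}(1/\gamma)$, for every integer $m\ge1$. We also obtain every constant ratio above $1$ in time $d^{O(\log(1/\gamma))}$. We then prove a statistical query lower bound that allows arbitrary output sets. For $d\ge1/\gamma$, it matches our running time up to a constant factor in the exponent, for every ratio from $2$ upwards. Our main tool is a convex set of large Gaussian measure, learned from the data, onto which the data projects with Gaussian-like moments.

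## 1 Introduction

Finding a small region that holds most of a distribution is a basic task in statistics. Consider an engineer who monitors a machine through $d$ sensors. She wants a region that contains 90% of normal readings, so that she can flag readings outside it. The region is informative only if it is small. She has no model for the readings, and $d$ is too large for density estimation. She can still ask for a region that is nearly as small as the best one from a simple class. The most basic such class is that of Euclidean balls.

### 1.1 Competing with balls

Let $D$ be a distribution on $\mathbb R^d$, where $d\ge3$. Fix a coverage level $\delta>0$ and a slack $\gamma\in(0,1/2]$ with $\delta+\gamma\le1$.

**Definition 1.1.** A learner is *$\Lambda$-competitive* if, for every $D$ and every ball $B$ with $D(B)\ge\delta+\gamma$, it outputs with probability at least $2/3$ a set $S$ satisfying
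$$D(S)\ge\delta,\qquad \mathrm{vol}(S)\le\Lambda\,\mathrm{vol}(B).$$

This is the problem of [GSSV25a], who measure the ratio by $\Lambda^{1/d}$ and ask for time $\mathrm{poly}(d,1/\gamma)$. Balls have VC dimension $d+1$, so the difficulty is computational.

Coresets give $\Lambda=\exp(\tilde O(d/\log d))$ for constant $\delta,\gamma$ [BHI02]. By outputting an ellipsoid, [GSSV25a] obtain $\Lambda=\exp(d^{1/2+o(1)}/(\gamma\delta))$, which is the best bound that we know of. They also prove hardness, but only for learners that must output a ball. What ratio can an unrestricted learner achieve in a given amount of time?

### 1.2 A Pythagorean view of the problem

Scale so that $B$ has radius $\sqrt d$. Adding $\lambda$ to the squared radius then multiplies the volume by about $e^{\lambda/2}$. Suppose that our current guess for the center $c$ is the origin, and that $|c|\le t$. For any decomposition $x=y+z$ of a data point,
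$$|x-c|^2=\big(|x|^2-|y|^2\big)+|y-c|^2-2\langle z,c\rangle.\tag{1}$$
If the cross term is small, the first two terms sum to little more than $d$ for $x\in B$. So either the first term is well below $d$, or $y$ is close to $c$.

We take $z$ to be the projection of $x$ onto a convex set $K$ with two properties.

1. $K$ has Gaussian measure at least $1/2$. By isoperimetry, the points whose first term is well below $d$ then occupy little volume.
2. The projected data has small moments in every direction. The cross term is then usually small.

Either we can cover the data in $B$ cheaply, or a random data point has a fair chance of giving a much better center. We show that such a set $K$ can be learned for *every* distribution.

## 2 Overview of our results

### 2.1 Algorithms

Our algorithms also compete with unions of balls. In the next two theorems, $B_1,\dots,B_k$ are any fixed balls with $D(\bigcup_iB_i)\ge\delta+\gamma$, and the guarantee holds with probability at least $0.9$. The time bounds also cover the sample size and testing membership in $S$.

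**Theorem 2.1.** There is a universal constant $C$ such that for every integer $m\ge1$, one can find in time $d^{O(m)}\mathrm{poly}(k/\gamma)$ a set $S$ with $D(S)\ge\delta$ and
$$\mathrm{vol}(S)\le\exp\big(Cm(k/\gamma)^{1/m}\big)\,\mathrm{vol}\Big(\bigcup_iB_i\Big).$$

**Theorem 2.2.** For every $\epsilon\in(0,1/2]$, one can find in time $d^{O(\epsilon^{-2}\ln(k/(\gamma\epsilon)))}$ a set $S$ with $D(S)\ge\delta$ and
$$\mathrm{vol}(S)\le(1+\epsilon)\sum_i\mathrm{vol}(B_i).$$

### 2.2 A lower bound for arbitrary output sets

A statistical query (SQ) learner [Kea98] submits functions $f:\mathbb R^d\to[-1,1]$ and receives $\mathbb E_Df$ up to an additive tolerance $\tau$. We take $\tau\le\gamma/2$, since more accurate answers only help it. A learner that makes $q$ queries has *cost* $(q+1)/\tau^2$.

**Theorem 2.3.** There is a universal $c_0>0$ for which the following holds. Let $d\ge1/\gamma$, let $\gamma\le\delta\le0.9$, and let $m$ be an integer with $1\le m\le c_0\ln(1/\gamma)$. Every $\exp(c_0m\gamma^{-1/m})$-competitive SQ learner has cost at least $d^m$.

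### 2.3 The tradeoff

**Corollary 2.4.** Let $d\ge1/\gamma$, $\gamma\le\delta\le0.9$ and $\Lambda\ge2$. Set
$$E=1+\frac{\ln(1/\gamma)}{\ln\big(2+\ln\Lambda/\ln(1/\gamma)\big)}.$$
There is a $\Lambda$-competitive learner with running time $d^{O(E)}$. Whenever $E$ exceeds a universal constant, every $\Lambda$-competitive SQ learner has cost $d^{\Omega(E)}$.

### 2.4 Summary of our contributions

1. For every fixed $\eta>0$, we achieve ratio $\exp(O(\gamma^{-\eta}))$ in time $\mathrm{poly}(d,1/\gamma)$ (Section 4). At $\gamma=1/d$, where the bound of [GSSV25a] is at least exponential in $d$, our ratio is $\exp(O(d^\eta))$.
2. We achieve every constant ratio above $1$ in time $d^{O(\log(1/\gamma))}$ (Section 5).
3. We show that SQ learners cannot improve on either result (Section 6). At $\gamma=1/d$, polynomial cost forces ratio $\exp(d^{\Omega(1)})$. Even ratio $\mathrm{poly}(1/\gamma)$ requires cost $d^{\Omega(\log(1/\gamma))}$.

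Section 7 discusses earlier work. Appendix A contains two routine proofs.

## 3 Notation and Definitions

**Notation.** Balls are closed, and $B(c,r)$ has center $c$ and radius $r$. The unit ball has volume $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$. We write $V=\omega_dd^{d/2}$ for the volume of a ball of radius $\sqrt d$. As is customary for semidefinite methods, we work with real arithmetic and regard explicit convex programs as solvable in polynomial time.

**Large sets.** A set $K$ is *large* if it is closed and convex, contains the origin, and has measure at least $1/2$ under $N(0,4I)$. We write $\pi_K$ for Euclidean projection onto $K$. For $t\ge1$, define the score
$$\sigma_{K,t}(x)=|x|^2-\Big(1-\frac1{4t^2}\Big)\mathrm{dist}(x,K)^2.$$
Since $0\in K$, we have $|\pi_Kx|\le|x|$ and $|x|^2/(4t^2)\le\sigma_{K,t}(x)\le|x|^2$.

**Dictionaries.** Our learners first collect candidate pieces and then choose among them. A *dictionary* is a finite list of entries of two kinds.

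- A *set entry* is a bounded set $W$ with a membership test and a price of at least $\mathrm{vol}(W)$. For each $a\ge0$, it supplies the function $a\mathbf 1_W$ at $a$ times that price.
- A *polynomial entry* is an annulus $A$ with a degree bound. For each sum-of-squares polynomial $P$ within that bound, it supplies $P\mathbf 1_A$ at price $\int_AP$.

All entries lie in a known cube. Let $\mathcal F$ consist of the sums of supplied functions, with prices added. Every $f\in\mathcal F$ is nonnegative and satisfies $\int f\le\mathrm{price}(f)$. The price is an explicit linear function of the coefficients. The *size* of the dictionary is the number of coefficients.

**Definition 3.1.** A dictionary *$(\beta,\Lambda)$-covers* a ball $B$ if some $f\in\mathcal F$ satisfies
$$D\{x\in B:f(x)<1\}\le\beta,\qquad\mathrm{price}(f)\le\Lambda\,\mathrm{vol}(B).$$

**Lemma 3.2.** Suppose a dictionary $(\gamma/(4k),\Lambda)$-covers each of $B_1,\dots,B_k$, where $D(\bigcup_iB_i)\ge\delta+\gamma$. For any $\epsilon\in(0,1/2]$, one can find with probability at least $0.97$ a set $S$ with
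$$D(S)\ge\delta,\qquad \mathrm{vol}(S)\le(1+\epsilon)\Lambda\sum_i\mathrm{vol}(B_i).$$
The time is polynomial in $d$, $1/\gamma$, the size of the dictionary, and the time to evaluate its entries.

The proof, in Appendix A, solves a semidefinite program and rounds the solution.

## 4 Small sets from projections

This section establishes the following result.

**Theorem 4.1.** Let $m\ge1$ be an integer and let $\beta,\zeta\in(0,1/2]$. In time $d^{O(m)}\mathrm{poly}(1/\beta,\ln(1/\zeta))$, one can build a dictionary such that each fixed ball is $(\beta,\exp(O(m\beta^{-1/m})))$-covered with probability at least $1-3\zeta$.

We use the parameters
$$\ell=4m,\qquad\Delta=8\sqrt\ell\,\beta^{-1/\ell},\qquad T=64\Delta\beta^{-1/\ell}.$$
They satisfy $\Delta\ge8$, $\Delta^2\ge\ln(1/\beta)$ and $T\Delta=O(m\beta^{-1/m})$.

### 4.1 Learning the convex set

**Lemma 4.2.** Given samples from any distribution $D$, one can compute in time $d^{O(\ell)}$ a random set $K$ that is always large and satisfies, for every unit vector $v$,
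$$\mathbb E_K\,\mathbb E_{x\sim D}\Big[\mathbf 1\{|x|\le2\sqrt d\}\,\langle\pi_Kx,v\rangle^\ell\Big]\le(4\sqrt\ell)^\ell.$$
Projections onto $K$ take time $d^{O(\ell)}$.

*Proof.* Identify a homogeneous polynomial $p$ of degree $\ell$ with its symmetric tensor, so that $p(z)=\langle p,z^{\otimes\ell}\rangle$. We use the Frobenius norm on tensors. Let $b=(2\sqrt\ell)^\ell$, and let $\mathcal P$ consist of those $p$ for which

- $w^\top\nabla^2p(x)\,w$ is a sum of squares of polynomials in $(x,w)$, and
- $\mathbb E_{g\sim N(0,4I)}\,p(g)\le b$.

The set $\mathcal P$ is closed and convex, and projecting onto it is a semidefinite program of size $d^{O(\ell)}$.

It contains $p_v=\langle\cdot,v\rangle^\ell$ for every unit vector $v$. Indeed, the Hessian form $\ell(\ell-1)\langle x,v\rangle^{\ell-2}\langle w,v\rangle^2$ is a square, and the Gaussian mean is $2^\ell(\ell-1)!!\le b$. Also $\|p_v\|=1$.

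Each $p\in\mathcal P$ is convex and has zero value and gradient at the origin, so it is nonnegative. By Markov's inequality, $\{p\le2b\}$ is large. Projecting onto it is a convex program.

Let $N=(4d)^\ell$ and $p_1=0$. For $s=1,\dots,N$:

1. Set $K_s=\{p_s\le2b\}$ and draw a fresh $x_s\sim D$.
2. Set $z_s=\pi_{K_s}x_s$ if $|x_s|\le2\sqrt d$, and $z_s=0$ otherwise.
3. Let $p_{s+1}$ be the projection of $p_s+z_s^{\otimes\ell}/N$ onto $\mathcal P$.

Since $\|z_s^{\otimes\ell}\|^2\le N$,
$$\|p_{s+1}-p_v\|^2\le\|p_s-p_v\|^2-\frac2N\big(p_v(z_s)-p_s(z_s)\big)+\frac1N.$$
Summing over $s$ and using $p_s(z_s)\le2b$ gives
$$\frac1N\sum_s\langle z_s,v\rangle^\ell\le2b+1\le(4\sqrt\ell)^\ell.$$
Output $K_s$ for a uniformly random $s$. As $x_s$ is independent of $K_s$, taking expectations proves the claim. ∎

### 4.2 The volume of a sublevel set

The sublevel sets of the score can reach far outside the corresponding ball. Their volume is nevertheless comparable to that of the ball.

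**Lemma 4.3.** If $K$ is large, $t\ge1$ and $\lambda\le3d$, then
$$\mathrm{vol}\{\sigma_{K,t}\le d+\lambda\}\le4t\,e^{\lambda/2}\,V.$$

*Proof.* Write $\sigma=\sigma_{K,t}$, $\eta=1/(4t^2)$ and $s=d+\lambda$. The set is null if $s\le0$, so assume $0<s\le4d$.

Let $g\sim N(0,4I)$ and $Z\sim N(0,1)$. The Gaussian isoperimetric inequality [Bor75] gives $\Pr[\mathrm{dist}(g,K)>2a]\le\Pr[Z>a]$ for all $a\ge0$. So $\mathrm{dist}(g,K)$ is stochastically dominated by $2|Z|$, and
$$(8\pi)^{-d/2}\int e^{-\sigma/8}=\mathbb E\,e^{(1-\eta)\mathrm{dist}(g,K)^2/8}\le\mathbb E\,e^{(1-\eta)Z^2/2}=2t.\tag{2}$$

For $a\ge1$ we have $K\subseteq aK$. Hence $\mathrm{dist}(ax,K)\ge a\,\mathrm{dist}(x,K)$ and $\sigma(ax)\le a^2\sigma(x)$. It follows that $\mathrm{vol}\{\sigma\le u\}\ge(u/s)^{d/2}\,\mathrm{vol}\{\sigma\le s\}$ for all $u\ge s$. Therefore
$$\int e^{-\sigma/8}=\int_0^\infty\mathrm{vol}\{\sigma\le u\}\,e^{-u/8}\,\frac{du}8\ge\mathrm{vol}\{\sigma\le s\}\Big(\frac8s\Big)^{d/2}\int_{s/8}^\infty w^{d/2}e^{-w}\,dw.$$

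The Gamma distribution of shape $a$ has median at least $a-1/3$ [CR86]. Since $s/8\le d/2$, the last integral is at least $\Gamma(d/2+1)/2$. Combining this with (2),
$$\mathrm{vol}\{\sigma\le s\}\le4t\,\omega_ds^{d/2}=4t(1+\lambda/d)^{d/2}V\le4t\,e^{\lambda/2}V.\qquad∎$$

### 4.3 Covering the ball or improving the center

For a large set $K$ and $t\ge T$, define
$$\begin{aligned}
F&=\{\sigma_{K,t}\le d-5t\Delta\},\\
G&=\{\sigma_{K,t}\le d+3t\Delta\},\\
A&=\{x:\ \big||x|^2-d\big|\le3t^2,\ |x|^2\le4d\}.
\end{aligned}$$
Since $4t\le e^{3t\Delta/2}$, Lemma 4.3 gives
$$\mathrm{vol}(F)\le e^{-t\Delta}V\le\beta V,\qquad\text{and}\qquad\mathrm{vol}(G)\le e^{3t\Delta}V\ \text{ if }t\Delta\le d.\tag{3}$$

**Lemma 4.4.** Let $B=B(c,\sqrt d)$, where $|c|\le\min(t,\sqrt d)$ and $t\ge T$. Draw $K$ using Lemma 4.2. With probability at least $1/2$, all $x\in B$ outside a set of $D$-measure at most $\beta/2$ satisfy:

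1. $x\in G$.
2. If $x\notin F$, then $x\in A$, and $y=x-\pi_Kx$ satisfies $|y-c|\le4\sqrt{t\Delta}$.

*Proof.* Call $x\in B$ exceptional if $\langle\pi_Kx,c\rangle>t\Delta$. Such a point has $|x|\le2\sqrt d$ and $\langle\pi_Kx,c/|c|\rangle>\Delta$. By Lemma 4.2, the exceptional points have expected measure at most $(4\sqrt\ell/\Delta)^\ell\le\beta/4$. So their measure is at most $\beta/2$ with probability at least $1/2$.

Let $x\in B$ be unexceptional. Identity (1) gives
$$|x|^2-|y|^2+|y-c|^2\le d+2t\Delta.$$
Moreover $|y|^2\le2t^2+2|y-c|^2$, so $|y|^2/(4t^2)\le\frac12+\frac12|y-c|^2$. Adding these inequalities,
$$\sigma_{K,t}(x)+\tfrac12|y-c|^2\le d+3t\Delta.\tag{4}$$
This proves item 1.

If $x\notin F$, then (4) gives $|y-c|^2\le16t\Delta$. As $t\ge64\Delta$, we get $|y|\le3t/2$. Hence
$$d-3t^2\le\sigma_{K,t}(x)\le|x|^2\le\sigma_{K,t}(x)+|y|^2\le d+3t^2.$$
Also $|x|^2\le4d$, so $x\in A$. ∎

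We now iterate. Set $t_0=\max(\sqrt d,T)$ and $t_{j+1}=\max(4\sqrt{t_j\Delta},T)$. Since $4\sqrt{t\Delta}\le t/2$ for $t\ge T$, the sequence decreases until it reaches $T$. Let $J$ be the first index with $t_J=T$.

**The search from a point $o_0$.** For $j=0,\dots,J$, move the origin to $o_j$ and do the following.

1. Draw $K_j$ using Lemma 4.2. Form the sets $F_j,G_j,A_j$ from $K_j$ and $t_j$.
2. If $j<J$, draw a fresh $x\sim D$ and let $o_{j+1}$ be the point $x-\pi_{K_j}x$.

**Lemma 4.5.** Let $o_0\in B=B(c,\sqrt d)$. With probability at least $d^{-\ell}/2$, one of the following holds.

- (a) $D(B\setminus F_j)\le\beta$ for some $j$.
- (b) $|c-o_J|\le T$, $\ D(B\setminus G_J)\le\beta$, and $D(B\setminus(F_J\cup A_J))\le\beta$.

*Proof.* Let $\mathcal E_j$ be the event that (a) holds for an index below $j$, or that $|c-o_j|\le\min(t_j,\sqrt d)$. The event $\mathcal E_0$ is certain.

Fix $j<J$, so that $t_{j+1}\le t_0=\sqrt d$. Condition on a history in $\mathcal E_j$ for which (a) has not yet occurred. With probability at least $1/2$, the conclusion of Lemma 4.4 holds in round $j$. In that case, either $D(B\setminus F_j)\le\beta$, or the unexceptional points of $B\setminus F_j$ have measure at least $\beta/2$. Drawing such a point gives $|c-o_{j+1}|\le t_{j+1}$. Thus $\Pr[\mathcal E_{j+1}\mid\mathcal E_j]\ge\beta/4$.

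Applying Lemma 4.4 again in round $J$, we obtain (a) or (b) with probability at least $\frac12(\beta/4)^J$.

It remains to bound $J$. If $J\ge1$, the recursion gives
$$\Big(\frac{\sqrt d}{16\Delta}\Big)^{2^{1-J}}=\frac{t_{J-1}}{16\Delta}>4\beta^{-1/\ell}\ge(4/\beta)^{1/\ell}.$$
Hence $(4/\beta)^J\le(4/\beta)^{2^{J-1}}\le d^\ell$. ∎

### 4.4 Building the dictionary

*Proof of Theorem 4.1.* The construction has a parameter $\epsilon\in(0,1/2]$, which here is $1/2$.

Draw two batches of $\lceil\ln(1/\zeta)/\beta\rceil$ samples. For every pair $x,x'$ of sampled points, possibly equal, let $\rho=|x-x'|$. Add the *seed ball* $B(x,\rho)$, priced at its volume. If $\rho>0$, consider each radius
$$r'=\tfrac\rho2(1+\epsilon)^{i/d},\qquad i=0,1,\dots,\lceil d/\epsilon\rceil.$$
Rescale so that $r'=\sqrt d$, and run $\lceil2d^\ell\ln(1/\zeta)\rceil$ independent searches from $x$. From each search, add every $F_j$ at price $\beta V$. If $T\Delta\le d$, also add $G_J$ at price $e^{3T\Delta}V$. These prices are valid by (3). Map all sets and prices back to the original scale. The running time is as claimed.

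Fix $B=B(c,r)$. If $D(B)\le\beta$, the zero function covers it. Otherwise, the first batch contains a point $x\in B$ except with probability $\zeta$. Let $\rho^*$ be the least radius with $D(B\setminus B(x,\rho^*))\le\beta$.

If $\rho^*=0$, the seed ball $B(x,0)$ covers $B$. If $\rho^*>0$, the set $\{x'\in B:|x'-x|\ge\rho^*\}$ has measure at least $\beta$, so the second batch hits it except with probability $\zeta$. We then have a seed ball with
$$D(B\setminus B(x,\rho))\le\beta,\qquad\rho\le2r.$$
If $\rho\le r$, this seed ball covers $B$ with ratio $1$.

Otherwise $r\in[\rho/2,\rho)$, and some $r'$ satisfies $r\le r'\le(1+\epsilon)^{1/d}r$. Except with probability $\zeta$, one of the corresponding searches satisfies (a) or (b) of Lemma 4.5 for the ball $B(c,r')\supseteq B$.

- In case (a), $F_j$ covers $B$ with ratio $(1+\epsilon)\beta\le1$.
- In case (b) with $T\Delta\le d$, $G_J$ covers $B$ with ratio $(1+\epsilon)e^{3T\Delta}$.
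- If $T\Delta>d$, the seed ball already has ratio at most $2^d\le e^{3T\Delta}$.

Since $T\Delta=O(m\beta^{-1/m})$, the theorem follows. ∎

*Proof of Theorem 2.1.* Apply Theorem 4.1 with $\beta=\gamma/(4k)$ and $\zeta=1/(100k)$, and then Lemma 3.2 with $\epsilon=1/2$. The failure probability is at most $0.06$. Finally, $\sum_i\mathrm{vol}(B_i)\le k\,\mathrm{vol}(\bigcup_iB_i)$, and the factor $k$ is absorbed because $m(k/\gamma)^{1/m}\ge\ln k$. ∎

## 5 Nearly optimal volume from polynomials

The large factor in Theorem 4.1 is needed only in case (b). There we know the center to within $T$, and it remains to cover the part of $B$ inside a known annulus. We do so with a polynomial whose degree does not depend on $d$.

**Lemma 5.1.** Let $t\ge1$, $|c|\le t$ and $\epsilon\in(0,1/2]$. Let $A=\{x:||x|^2-d|\le3t^2,\ |x|^2\le4d\}$. There is a sum-of-squares polynomial $P$ of degree $O(t^2/\epsilon^2)$ such that $P\ge1$ on $B(c,\sqrt d)$ and $\int_AP\le(1+\epsilon)V$.

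*Proof.* Put $w(x)=|x-c|^2-d$ and $\kappa=\frac12-\frac1d\in[\frac16,\frac12)$. The image of Lebesgue measure under $w$ has density
$$\tfrac V2(1+w/d)^{d/2-1}\le\tfrac V2e^{\kappa w}\qquad(w>-d).\tag{5}$$

**A smooth majorant.** Set
$$L=600/\epsilon,\qquad u(w)=e^{\kappa w}\mathbf 1\{w\le0\},\qquad h(w)=\frac1{1+L^2w^2}.$$
Let $Z$ have density proportional to $(\sin(Lz/4)/z)^4$. This density is symmetric, its Fourier transform is supported in $[-L,L]$, and $\mathbb EZ^2=12/L^2$.

For $w\le0$, symmetry and Markov's inequality for $1+L^2Z^2$ give
$$\mathbb E\,u(w-Z)\ge e^{\kappa w}\Pr[|Z|\le|w|]\ge u(w)-13h(w).$$
Jensen's inequality gives $\mathbb E\,h(w-Z)\ge1/(13+L^2w^2)\ge h(w)/13$. Hence the function
$$g(w)=\mathbb E\,(u+169h)(w-Z)$$
satisfies $g\ge u$ everywhere. Also $\int(g-u)=169\pi/L\le\epsilon$, and $\int g\le7$.

Let $\Psi(w)=e^{-\kappa w}g(w)$, so that $\Psi\ge\mathbf 1\{w\le0\}$. Applying (5) to the nonnegative difference,
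$$\int_{\mathbb R^d}\Psi(w(x))\,dx\le V+\frac V2\int(g-u)\le(1+\epsilon/2)V.\tag{6}$$

**A polynomial majorant.** Fourier inversion gives $\Psi(w)=\frac1{2\pi}\int_{-L}^L\hat g(\xi)e^{(i\xi-\kappa)w}d\xi$ with $|\hat g|\le7$. Therefore
$$|\Psi^{(j)}(w)|\le3L(2L)^je^{|w|/2}\qquad(j\ge0).$$
Let $n$ be the least even integer with $n\ge(400Lt)^2$, and note that $2^n\ge4Ln$. Let $\Psi_n$ be the Taylor polynomial of $\Psi$ at $0$ of degree $n-1$. Put $R(w)=(18Lw/n)^n$. We use $n!\ge(n/e)^n$ in two ranges.

- For $|w|\le n$, Taylor's theorem gives $|\Psi-\Psi_n|\le3L(9L|w|/n)^n\le R$.
- For $|w|\ge n$, the terms $(2L|w|)^j/j!$ increase for $j\le n$. So $1+|\Psi_n|\le4Ln(9L|w|/n)^n\le R$.

Thus $Q=\Psi_n+R$ satisfies
$$\mathbf 1\{w\le0\}\le Q(w)\le\Psi(w)+2R(w)\qquad\text{for all real }w.$$
A nonnegative univariate polynomial is a sum of squares. So $P(x)=Q(w(x))$ is a sum of squares of degree $2n$, and $P\ge1$ on the ball.

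**The remainder.** Let $x$ be uniform on $A$. Its law is rotation invariant and $|x|\le2\sqrt d$. A coordinate of a uniform unit vector has $n$-th moment at most $(n/d)^{n/2}$. Hence $\langle x,c\rangle$ has $L_n$ norm at most $2t\sqrt n$.

Since $w(x)=(|x|^2-d)+|c|^2-2\langle x,c\rangle$, its $L_n$ norm is at most $4t^2+4t\sqrt n\le8t\sqrt n$. Using $\mathrm{vol}(A)\le e^{3t^2/2}V$,
$$\int_A2R(w(x))\,dx\le2e^{3t^2/2}\Big(\frac{144Lt}{\sqrt n}\Big)^nV\le2e^{3t^2/2-n}V\le\frac\epsilon2V.$$
Together with (6), this proves the lemma. ∎

*Proof of Theorem 2.2.* Set $\beta=\min(\gamma/(4k),\epsilon)$, $\zeta=1/(100k)$ and $m=\lceil\ln(1/\beta)\rceil$. Then $T^2=O(\ln(1/\beta))$.

Run the construction of Section 4.4 with this $\epsilon$. From each search, also add $A_J$ as a polynomial entry, with the degree bound of Lemma 5.1 for $t=T$. The dictionary has size $d^{O(\epsilon^{-2}\ln(1/\beta))}$.

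Fix one of the balls $B_i$. By the analysis in Section 4.4, except with probability $3\zeta$, either it is covered with ratio $1$ or case (b) holds for a slightly larger concentric ball. In case (b), take
$$f=\mathbf 1_{F_J}+P\mathbf 1_{A_J},$$
with $P$ from Lemma 5.1. This function covers $B_i$ with ratio at most $(1+\epsilon)(1+2\epsilon)$. Lemma 3.2 then gives ratio $1+O(\epsilon)$. Dividing $\epsilon$ by a constant at the start completes the proof. ∎

## 6 (No) Smaller sets from statistical queries

We now prove Theorem 2.3. The hard distribution resembles the uniform distribution on the unit ball, but hides a little mass in a much smaller ball.

In this section $\ell=2m$. We write $\theta$ for a uniform point of the sphere $\mathbb S^{d-1}$, and $\mu$ for the law of $\theta_1$.

**Lemma 6.1.** Let $a=\sqrt{\ell/d}$. Suppose that $a\le s\le1/\sqrt2$ and $0<\alpha\le(a/(30s))^\ell$. There is a probability measure $\nu$ on $[-1,1]$ that has the same first $\ell$ moments as $\mu$ and satisfies $\nu(\{s\})\ge\alpha$.

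*Proof.* The density of $\mu$ is proportional to $(1-w^2)^{(d-3)/2}$. Chebyshev's inequality gives $\mu([-a,a])\ge1/2$, so the density at $0$ is at least $1/(4a)$. Since $a^2\le1/2$, the density is at least $e^{-\ell}/(4a)$ throughout $[-a,a]$.

Let $p$ be a polynomial of degree at most $\ell$ that is nonnegative on $[-1,1]$. Its average over $[-a,a]$ is at most $2e^\ell\,\mathbb E_\mu p$. Expanding in Legendre polynomials shows that its maximum there is at most $\sum_{j\le\ell}(2j+1)=(\ell+1)^2$ times this average. By the extremal growth of Chebyshev polynomials, $p(s)$ is at most $(2s/a)^\ell$ times that maximum. Therefore
$$p(s)\le2(\ell+1)^2(2es/a)^\ell\,\mathbb E_\mu p\le(30s/a)^\ell\,\mathbb E_\mu p.$$

So the linear functional $p\mapsto\mathbb E_\mu p-\alpha p(s)$ is nonnegative on all such $p$. By the Riesz extension and representation theorems, it is integration against a nonnegative measure on $[-1,1]$. Adding an atom of mass $\alpha$ at $s$ gives $\nu$. ∎

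Let $U$ be the uniform distribution on the unit ball. For a unit vector $v$, define $U_v$ as follows. Draw $w\sim\nu$, draw a uniform unit vector among those with inner product $w$ with $v$, and multiply it by an independent radius distributed as under $U$.

**Lemma 6.2.** For every measurable $f:\mathbb R^d\to[-1,1]$ and a uniformly random $v$,
$$\mathbb E_v\big(\mathbb E_{U_v}f-\mathbb E_Uf\big)^2\le(2m/d)^{2m}.$$

*Proof.* Average $f$ over the radius to obtain a function on the sphere. Let $f_j$ be its component in the spherical harmonics of degree $j$, so that $\sum_j\|f_j\|_2^2\le1$. Let $P_j$ be the Gegenbauer polynomial of degree $j$, orthogonal with respect to $\mu$ and normalized by $P_j(1)=1$. We use two classical facts [AH12, Chapter 2].

- Averaging a harmonic $Y$ of degree $j$ over $\{\theta:\langle\theta,v\rangle=w\}$ gives $P_j(w)Y(v)$.
- $P_j(w)=\mathbb E\,(w+i\sqrt{1-w^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$.

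By the first fact, the quantity to be bounded equals $\sum_{j\ge1}\lambda_j^2\|f_j\|_2^2$, where $\lambda_j=\mathbb E_\nu P_j$. Moment matching gives $\lambda_j=0$ for $1\le j\le2m$. For $j>2m$, the second fact gives
$$|\lambda_j|\le\mathbb E_{w\sim\nu}\mathbb E_\xi\big(w^2+(1-w^2)\xi^2\big)^m,$$
because the base lies in $[0,1]$.

The inner expectation is a polynomial of degree at most $2m$ in $w$, so we may replace $\nu$ by $\mu$. The bound becomes
$$\mathbb E(\theta_1^2+\theta_2^2)^m=\prod_{i=0}^{m-1}\frac{2+2i}{d+2i}\le(2m/d)^m.\qquad∎$$

*Proof of Theorem 2.3.* Set $\alpha=20\gamma$ and $s=a\,\alpha^{-1/\ell}/30$, where $a=\sqrt{\ell/d}$. Since $\gamma^{-1/m}\ge e^{1/c_0}$, we have $s\ge a$ for small $c_0$. Since $m\gamma^{-1/m}\le1/\gamma\le d$ for $1\le m\le\ln(1/\gamma)$, we have $s^2\le1/2$. So Lemma 6.1 applies.

Let $D_v$ put mass $\delta-\gamma$ at the origin and distribute the remaining mass, which is at least $1/10$, according to $U_v$. Define $D_0$ in the same way from $U$.

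The ball $B_v=B(sv,\sqrt{1-s^2})$ contains the origin and every unit vector whose inner product with $v$ is $s$. By convexity,
$$D_v(B_v)\ge\delta-\gamma+\alpha/10=\delta+\gamma.$$
Its volume satisfies
$$\mathrm{vol}(B_v)\le e^{-ds^2/2}\omega_d\le\exp\big(-m\gamma^{-1/m}/18000\big)\,\omega_d.$$

Consider the oracle for $D_v$ that answers a query $f$ with $\mathbb E_{D_0}f$ whenever this answer is valid. Fix the learner's randomness. Let $f_1,\dots,f_q$ be its queries, and $S$ its output, when all answers come from $D_0$. Put $f_{q+1}=\mathbf 1_S$.

By Lemma 6.2 and a union bound, all but a fraction $(q+1)\tau^{-2}(2m/d)^{2m}$ of directions $v$ satisfy
$$|\mathbb E_{D_v}f_i-\mathbb E_{D_0}f_i|\le\tau\qquad\text{for all }i\le q+1.$$
For each such $v$, the learner outputs $S$ on $D_v$. If $D_v(S)\ge\delta$, then $D_0(S)\ge\delta-\gamma/2$, which forces $U(S)\ge\gamma/2$. In that case
$$\frac{\mathrm{vol}(S)}{\mathrm{vol}(B_v)}\ge\frac\gamma2\exp\big(m\gamma^{-1/m}/18000\big)>\exp\big(c_0m\gamma^{-1/m}\big).$$
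The last inequality holds for small $c_0$, because $m\gamma^{-1/m}=\ln(1/\gamma)\,e^x/x$ with $x=\ln(1/\gamma)/m\ge1/c_0$.

So the learner fails on every such $v$. Averaging over its randomness, success probability $2/3$ requires
$$(q+1)/\tau^2\ge\tfrac23\big(d/(2m)\big)^{2m}\ge d^m,$$
where we used $2m\le2c_0\ln d\le\sqrt d/2$. ∎

## 7 Related work and discussion

The statistical theory of minimum volume sets is developed in [Pol97, SN06]. The closest work to ours is [GSSV25a]. It localizes the data using balls around sample points, as our seed balls do, and then applies a linear map to control second moments. We control higher moments through a nonlinear projection. That paper also treats unions of balls, with ratio $\exp(d^{1/2+o(1)})$ for constant $k,\delta,\gamma$. A follow-up [GSSV25b] competes with ellipsoids of bounded condition number. Improving a center by guessing points of the optimal ball is familiar from coresets [BHI02].

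Tradeoffs between time $d^{O(m)}$ and error $\alpha^{-O(1/m)}$ are known for list-decodable mean estimation with an $\alpha$ fraction of inliers [KSS18, DKS18]. Those algorithms require Gaussian inliers or certifiable moment bounds. In our setting the inliers are arbitrary, and Lemma 4.2 produces the moment bounds. Its proof runs online gradient descent [Zin03] over sos-convex polynomials [HN10].

Fitting a polynomial and thresholding it at random comes from agnostic learning [KKMS08]. Band-limited majorants of truncated exponentials appear in [GV81]. Smoothing with a band-limited kernel before taking a Taylor expansion is the method of [KNW10].

Our lower bound follows the hidden-direction method of [DKS17]. Concealing a light, distant component by matching moments is due to [DKS18]. In the Gaussian setting, [DKRS23] removed the need for a bounded $\chi^2$ divergence. Lemma 6.2 plays that role on the sphere.

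Two questions remain. First, our lower bound applies to SQ learners, while our algorithms also use individual samples. Can the same hardness be shown for all algorithms under a standard complexity assumption? Second, what is the optimal dependence on $\epsilon$ in Theorem 2.2?

## A Additional Proofs

### A.1 Proof from Section 2

*Proof of Corollary 2.4.* Write $L=\ln(1/\gamma)\ge\ln2$ and $R=\ln\Lambda/L$. We may assume that $C\ge1$ in Theorem 2.1.

If $R\le16C^2$, then $E=\Theta(1+L)$, and Theorem 2.2 with $\epsilon=1/2$ gives the upper bound. Otherwise, take $m=\lceil2L/\ln R\rceil=O(E)$. Then
$$Cm\gamma^{-1/m}\le4CL\sqrt R\le\ln\Lambda,$$
so Theorem 2.1 applies. Its factor $\mathrm{poly}(1/\gamma)$ is at most $d^{O(1)}$.

For the lower bound, take $m=\lfloor c_1L/\ln(2+R)\rfloor$ for a small constant $c_1>0$. Once $E$ is large enough, $1\le m\le c_0L$ and $m=\Omega(E)$. With $x=L/m$,
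$$c_0m\gamma^{-1/m}=c_0Le^x/x\ge c_0Le^{x/2}\ge c_0L(2+R)^{1/(2c_1)}\ge LR=\ln\Lambda.$$
So Theorem 2.3 applies. ∎

### A.2 Proof from Section 3

*Proof of Lemma 3.2.* **Selection.** Let $M$ be the size of the dictionary. The sets $\{f>a\}$, for $f\in\mathcal F$ and real $a$, have VC dimension at most $M+1$. Also
$$\mathbb E_D\min(1,f)=\int_0^1D\{f>a\}\,da.$$
By uniform convergence, $O(M/\gamma^2)$ fresh samples estimate all these expectations to within $\gamma/8$, with probability at least $0.99$.

Minimize $\mathrm{price}(f)$ over $\mathcal F$, subject to the empirical mean of $\min(1,f)$ being at least $\delta+\gamma/2$. This is a semidefinite program. The sum $f^*$ of the $k$ covering functions has $\mathbb E_D\min(1,f^*)\ge\delta+3\gamma/4$, so it is feasible.

Let $f$ be the solution, let $\Pi$ be its price, and put $\varphi=\min(1,f)$. Then
$$\mathbb E_D\varphi\ge\delta+\gamma/4,\qquad\int\varphi\le\Pi\le\Lambda\sum_i\mathrm{vol}(B_i).$$

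**Rounding.** If $\Pi=0$, output the null set $\{\varphi>0\}$. Otherwise, let $N=\lceil1600/\gamma^2\rceil$. Cut the cube containing the dictionary into equal parallel slabs $H_1,H_2,\dots$, each of volume at most $v_0=\epsilon^2\Pi/N$. The slabs need not be listed, since a point's slab is computed from one coordinate.

Draw $a,b$ independently and uniformly from $[0,1]$. Let $\vartheta_j$ be the fractional part of $a+jb$. These thresholds are uniform and pairwise independent. Draw $N$ fresh samples. The set $S$ contains every slab that they hit, and the set $\{x\in H_j:\varphi(x)>\vartheta_j\}$ from every other slab $H_j$.

Given the samples, $D(S)$ has mean at least $\mathbb E_D\varphi$. Its variance is at most the sum of $D(H_j)^2$ over the slabs that were not hit. The expectation of this sum is
$$\sum_jD(H_j)^2\big(1-D(H_j)\big)^N\le1/N.$$
Chebyshev's inequality gives $\Pr[D(S)<\delta]\le16/(\gamma^2N)\le0.01$.

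The slabs that were hit have total volume at most $Nv_0\le\epsilon\Pi/2$. Given the samples, the rest of the volume is a sum of pairwise independent terms in $[0,v_0]$. It has mean at most $\Pi$ and variance at most $v_0\Pi$. So it exceeds $(1+\epsilon/2)\Pi$ with probability at most $4/N\le0.01$.

Thus $D(S)\ge\delta$ and $\mathrm{vol}(S)\le(1+\epsilon)\Pi$ with total probability at least $0.97$. ∎
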